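\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Regret Analysis for Assortment Selection and Pricing\\ under the Censored Multinomial Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the censored multinomial logit (C-MNL) model of \citet{kim2025}, in which a buyer ignores every product that costs more than her valuation of it. Their main theorem states a regret bound of $\tilde O(d^{3/2}\sqrt{T/\kappa}+d^3/\kappa)$. Under the same assumptions, we give a short, self-contained proof of the stronger bound $O(d\sqrt T\log T)$, with an absolute constant. Our policy is a modification of theirs, and a modification is necessary: their policy as printed can incur regret $\Omega(T^{5/9})$ with $d=1$ and two products, so the stated bound is false for it. The modified policy occasionally tests a single product at its estimated valuation, and it handles all feedback with one rank-one Newton update. The same proof gives regret $\tilde O(d^{3/2}\sqrt T)$ for Thompson sampling.
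\end{abstract}

\section{Introduction}

An online seller chooses which products to display and what to charge for them, and learns about demand only from the resulting sales. A high price can lose a sale in two ways. It can make a product less attractive, or it can remove the product from consideration altogether. The seller is not told which of these happened.

\citet{kim2025} formalize this situation as the C-MNL model. Their policy \texttt{UCBA-LCBP} prices each product at a lower confidence bound (LCB) on its valuation and selects products using upper confidence bounds (UCB). Their Theorem~1 states that its regret over $T$ rounds is
\begin{equation}\label{eq:target}
\tilde O\big(d^{3/2}\sqrt{T/\kappa}+d^3/\kappa\big),
\end{equation}
where $d$ is the feature dimension and $\kappa\le1$ is a curvature parameter. The argument imports a confidence analysis of mirror descent, restarts it in every pricing epoch, expands the revenue to second order, and uses six potential bounds.

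In this work we obtain \eqref{eq:target}, and more, from three short lemmas and one potential bound. The model, assumptions and benchmark are unchanged. \emph{The policy is changed, because \eqref{eq:target} does not hold for \texttt{UCBA-LCBP} itself.} When prices stay just below valuations, sales reveal little about whether a product has a high valuation or a low price sensitivity. Section~\ref{sec:counter} turns this into a counterexample.

Our policy therefore probes: when a valuation is uncertain, it offers that product alone at the estimated valuation. In all other rounds it uses LCB prices and a UCB assortment. Each round produces a vector $g_t$ such that, as long as the confidence set is valid,
\[
\EE_t\exp\big(-g_t^\top(\theta^*-\widehat\theta_t)\big)\le1 .
\]
This inequality keeps the confidence set valid with high probability. The regret of either kind of round is then charged to the confidence width of the same vector $g_t$.

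\paragraph{Summary of Our Contributions.}
\begin{itemize}
\item We prove an $O(d\sqrt T\log T)$ regret bound for the C-MNL model without importing any result on bandits or estimation (Theorem~\ref{thm:ucb}). It implies the rate \eqref{eq:target}, and it answers the question of Kim and Oh whether $d^{3/2}$ can be improved.
\item From the same lemmas we obtain $\tilde O(d^{3/2}\sqrt T)$ for Thompson sampling (TS), where the previously stated rate was $\tilde O(d^2\sqrt{T/\kappa}+d^4/\kappa)$ (Theorem~\ref{thm:ts}).
\item We identify a reversed inequality in the original analysis and prove that both original policies can have regret $\Omega(T^{5/9})$ (Theorem~\ref{thm:lower}). The upper bounds do not rely on this result.
\end{itemize}

\section{Related Work}

\paragraph{Assortment Selection and Pricing.}
The closest work is \citet{kim2025}. We take from it the model and the combination of pessimistic prices with optimistic assortments. We know of no other regret analysis for this model. Joint assortment selection and pricing without censoring is studied by \citet{erginbas2025} and \citet{zhang2026}; the latter quote the rates of Kim and Oh for the censored case.

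With given prices and no censoring, \citet{chen2020} and \citet{lee2024,lee2025} obtain leading terms of order $\tilde O(d\sqrt T)$. Our feature differences play the role of the centered features in that line of work. We also use the linearization of MNL revenue from \citet{rusmevichientong2010}, the optimism argument of \citet{agrawal2019}, and the optimistic sampling of \citet{oh2019}.

\paragraph{Learning a Threshold.}
Pricing at the center of an ellipsoid when it is wide, and conservatively when it is narrow, is due to \citet{cohen2020}. Our probing rule follows theirs, except that a missed sale is only noisy evidence of overpricing. \citet{liu2021} treat contextual search with randomly flipped feedback. Quadratic potentials have replaced volume arguments in online inverse optimization \citep{sakaue2025} and in noiseless contextual search \citep{cosson2026}. Our counterexample adapts the uninformative prices of \citet{broder2012}.

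\paragraph{Online Estimation.}
Our update is the online Newton step of \citet{hazan2007} without projection, and our potential bound is the one in \citet{abbasi2011}. \citet{zhang2016} build confidence sets from Newton steps for logistic feedback. \citet{lee2025} use an exponential supermartingale and single-product warm-up rounds for MNL feedback. The inequality displayed above has the form of the central condition of \citet{vanerven2015}. Estimating a likelihood gradient by an observed feature minus a simulated one is classical \citep{younes1988}. What we add is a choice of $g_t$ under which one short argument covers both threshold feedback and preference feedback.

\section{Problem Statement}

We use the setting of \citet{kim2025}. In round $t\in[T]$ the agent sees features $x_{i,t},w_{i,t}\in\RR^d$ for each arm (product) $i\in[N]$. The features are arbitrary and may depend on the past. Unknown vectors $\theta_v,\theta_\alpha\in\RR^d$ determine the valuations $v_{i,t}=x_{i,t}^\top\theta_v\ge0$ and the price sensitivities $\alpha_{i,t}=w_{i,t}^\top\theta_\alpha\ge0$. The agent offers a set $S_t$ of at most $K$ arms at prices $p_{i,t}\ge0$. It observes only the choice $i_t\in S_t\cup\{0\}$, where $0$ means no purchase.

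\begin{definition}[C-MNL model]
Given an offer $(S,p)$ in round $t$, arm $i\in S$ is bought with probability
\[
\PP_t(i\mid S,p)=\frac{e^{v_{i,t}-\alpha_{i,t}p_i}\,\one(p_i\le v_{i,t})}{1+\sum_{j\in S}e^{v_{j,t}-\alpha_{j,t}p_j}\,\one(p_j\le v_{j,t})}.
\]
An arm with $p_i>v_{i,t}$ is called censored.
\end{definition}

Put $\theta^*=[\theta_v;\theta_\alpha]$, $z_{i,t}(p)=[x_{i,t};-pw_{i,t}]$ and $x^o_{i,t}=[x_{i,t};0]$. Then $v_{i,t}=\theta^{*\top}x^o_{i,t}$, and the utility $v_{i,t}-\alpha_{i,t}p$ equals $\theta^{*\top}z_{i,t}(p)$. The expected revenue of an offer is $R_t(S,p)=\sum_{i\in S}p_i\PP_t(i\mid S,p)$. The regret of a policy $\pi$ is
\[
R^\pi(T)=\sum_{t\in[T]}\EE\big[R_t^*-R_t(S_t,p_t)\big],\qquad R_t^*=\max_{|S|\le K,\ p\in\RR^N_{\ge0}}R_t(S,p).
\]
Throughout, $T\ge2$, $a^+=\max\{a,0\}$ and $\|z\|_H^2=z^\top Hz$.

\section{Algorithms and Regret Analyses}

\subsection{UCB-based Assortment Selection with Probed LCB Pricing}

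Algorithm~\ref{alg:ucb} maintains an estimate $\widehat\theta_t\in\RR^{2d}$ and a matrix $H_t\succeq\lambda I_{2d}$. Its two parameters and its confidence width are
\[
\lambda=300\,d\log T,\qquad \epsilon=1/\sqrt T,\qquad \omega_t(z)=2\sqrt\lambda\,\|z\|_{H_t^{-1}}.
\]
The width $\omega_t$ is a norm, and $\omega_t(z)\le2\|z\|_2$.

In a probing round, a sale raises the estimated valuation. A missed sale lowers it by a smaller step, since the buyer may have declined an acceptable price. In a selling round, the estimate moves toward the real choice $i_t$ and away from a choice $j_t$ simulated from the current estimate. The simulation needs no additional buyer.

\begin{algorithm}[ht]
\caption{UCB-based assortment selection with probed LCB pricing}\label{alg:ucb}
\begin{algorithmic}[1]
\State $\widehat\theta_1\gets0$, \ $H_1\gets\lambda I_{2d}$
\For{$t=1,\dots,T$}
\State $\widehat v_{i,t}\gets\widehat\theta_t^\top x^o_{i,t}$ for $i\in[N]$
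\If{$\omega_t(x^o_{i,t})>\epsilon$ for some arm $i$}\Comment{\textbf{Probing round}}
\State Offer one such arm $i$ alone, at price $\widehat v_{i,t}^{\,+}$
\State $g_t\gets s_t\,x^o_{i,t}/\omega_t(x^o_{i,t})$, where $s_t=2$ if it is bought and $s_t=-1/2$ otherwise
\Else\Comment{\textbf{Selling round}}
\State $p_{i,t}\gets\min\{1,(\widehat v_{i,t}-\epsilon)^+\}$ and $z_i\gets z_{i,t}(p_{i,t})$ for $i\in[N]$; \ $z_0\gets0$
\State $b_i\gets\omega_t(z_i)$ for $i\in[N]\cup\{0\}$\label{line:bonus}
\State $\overline u_i\gets z_i^\top\widehat\theta_t+b_i$ for $i\in[N]\cup\{0\}$
\State Offer $S_t\in\argmax_{|S|\le K}\dfrac{\sum_{i\in S}p_{i,t}e^{\overline u_i}}{1+\sum_{i\in S}e^{\overline u_i}}$ at prices $p_{i,t}$ and observe $i_t$\label{line:assort}
\State Independently draw $j_t\in S_t\cup\{0\}$ with probabilities $\widehat P_j\propto\exp(z_j^\top\widehat\theta_t)$
\State $g_t\gets z_{i_t}-z_{j_t}$
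\EndIf
\State $H_{t+1}\gets H_t+g_tg_t^\top$, \ $\widehat\theta_{t+1}\gets\widehat\theta_t+8H_{t+1}^{-1}g_t$\Comment{Estimation}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of Algorithm~\ref{alg:ucb}}

We make the same boundedness assumption as \citet{kim2025}.

\begin{assumption}\label{ass}
The vectors $\theta_v$, $\theta_\alpha$, $x_{i,t}$ and $w_{i,t}$ all have Euclidean norm at most $1$.
\end{assumption}

In particular, $v_{i,t}$, $\alpha_{i,t}$ and $R_t^*$ lie in $[0,1]$. The parameter $\kappa$ in \eqref{eq:target} is the infimum of the product of an arm's choice probability and the no-purchase probability in the uncensored model, over all admissible parameters, assortments and prices in $[0,1]$. Thus $\kappa\le1$.

\begin{theorem}\label{thm:ucb}
If Assumption~\ref{ass} holds, then for all $d,N,K$ and all $T\ge2$, Algorithm~\ref{alg:ucb} satisfies
\[
R^\pi(T)\le4100\,d\sqrt T\log T .
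\]
In particular, it satisfies the bound \eqref{eq:target}.
\end{theorem}

\begin{proof}[Proof outline]
Appendix~\ref{app:ucb} contains the complete proof. Let $\Delta_t=\theta^*-\widehat\theta_t$ and $X_t=g_t^\top\Delta_t$. The update changes $\|\Delta_t\|_{H_t}^2$ by exactly
\[
X_t^2-16X_t+64\|g_t\|^2_{H_{t+1}^{-1}} .
\]
The last term sums to $O(d\log T)$. While $\|\Delta_t\|_{H_t}^2\le4\lambda$, we have $\EE_te^{-X_t}\le1$ (Lemma~\ref{lem:moment}). Markov's inequality then controls the other terms, so this bound on $\Delta_t$ persists with probability at least $1-1/T$ (Lemma~\ref{lem:conf}). While it persists, round $t$ has regret $O(\epsilon+\EE_t\omega_t(g_t))$ (Lemma~\ref{lem:round}). The widths $\omega_t(g_t)$ sum to $O(d\sqrt T\log T)$.
\end{proof}

The bound does not depend on $\kappa$, $K$, $N$ or a minimum price sensitivity. We have not optimized its constant. The only optimization in the algorithm is the static assortment problem in Line~\ref{line:assort}, which is solvable in polynomial time \citep{rusmevichientong2010}. The remaining work takes $O(Nd^2)$ operations per round.

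\subsection{TS-based Assortment Selection with Probed LCB Pricing}

The TS variant changes only Line~\ref{line:bonus}. It draws $M=\lceil7\log(NT)\rceil$ independent samples $\widetilde\theta^{(m)}\sim\mathcal N(\widehat\theta_t,4\lambda H_t^{-1})$ and sets
\[
b_i=\min\Big\{3,\ \max_{m\in[M]}z_i^\top\big(\widetilde\theta^{(m)}-\widehat\theta_t\big)\Big\}.
\]

\subsection{Regret Analysis of the TS Variant}

\begin{theorem}\label{thm:ts}
If Assumption~\ref{ass} holds, the TS variant satisfies
\[
R^\pi(T)=O\big(d^{3/2}\sqrt{T\log(dMT)}\,\log T\big).
\]
\end{theorem}

\begin{proof}[Proof outline]
The proof of Theorem~\ref{thm:ucb} needs only that the bonuses $b_i$ are optimistic, bounded, and Lipschitz with respect to $\omega_t$. The sampled bonuses have these properties with high probability, with Lipschitz constant $\tilde O(\sqrt d)$. Appendix~\ref{app:ts} verifies this.
\end{proof}

\section{A Counterexample for the Original Pricing Rule}\label{sec:counter}

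We first recall how \texttt{UCBA-LCBP} and its TS counterpart \texttt{TSA-LCBP} set prices. They maintain a regularized sum $V_t$ of Hessians of the uncensored MNL negative log-likelihood, whose upper-left $d\times d$ block is $V_{v,t}$. (These matrices are called $H_t$ and $H_{v,t}$ by Kim and Oh.) Epoch $\tau$ begins in round $t_\tau$, and the next epoch begins in the first round with $\det V_t>C\det V_{t_\tau}$. During epoch $\tau$, the prices are
\begin{equation}\label{eq:old}
p_{i,t}=\Big(x_{i,t}^\top\widehat\theta_{v,(\tau)}-\sqrt C\beta_\tau\|x_{i,t}\|_{V_{v,t}^{-1}}\Big)^+,\qquad\beta_\tau=C_1\sqrt{d\tau}\log T\log K .
\end{equation}
Here $C>1$ and $C_1>0$ are constants, and $\widehat\theta_{v,(\tau)}$ is an estimate in the unit ball that stays fixed during the epoch.

To show that these prices lie below the valuations, the first lemma in Appendix~A.2 of \citet{kim2025} uses $\|x^o_{i,t}\|_{V_t^{-1}}\le\|x_{i,t}\|_{V_{v,t}^{-1}}$. This inequality goes the other way. For a positive definite matrix $\left(\begin{smallmatrix}A&U\\U^\top&W\end{smallmatrix}\right)$, the upper-left block of the inverse is $(A-UW^{-1}U^\top)^{-1}\succeq A^{-1}$, and the two matrices are equal only if $U=0$. The next theorem shows that no other argument can close this gap.

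\begin{theorem}\label{thm:lower}
Let $d=1$, $N=K=2$ and $x_{i,t}=w_{i,t}=1$ for all $i,t$. Fix any $C>1$ and $C_1>0$, and let $\pi$ be \texttt{UCBA-LCBP} or \texttt{TSA-LCBP}. For every sufficiently large $T$, there is $\delta\in[0,1/4]$ such that on the instance $\theta_v=\theta_\alpha=1-\delta$,
\[
R^\pi(T)\ge T^{5/9}/18 .
\]
\end{theorem}

These instances satisfy Assumption~\ref{ass}, and their $\kappa$ is an absolute constant. Theorems~1 and~2 of \citet{kim2025} would give regret $\tilde O(\sqrt T)$ uniformly in $\delta$, so both fail as stated. The proof, in Appendix~\ref{app:lower}, does not depend on how the estimates are computed or how the assortments are chosen.

\section{Conclusion}

The regret rates announced by \citet{kim2025} are attainable under their assumptions, although not by their pricing rule. With probing, one Newton update and one exponential moment inequality give regret $O(d\sqrt T\log T)$ for UCB selection and $\tilde O(d^{3/2}\sqrt T)$ for TS selection.

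\appendix
\section{Appendix}

\subsection{Notation for the Proofs}

We drop the subscript $t$ from $v_{i,t}$, $\widehat v_{i,t}$, $\alpha_{i,t}$ and $p_{i,t}$ when the round is fixed.

\begin{center}
\begin{tabular}{ll}
\toprule
$\Delta_t$, \ $X_t$ & $\theta^*-\widehat\theta_t$, \ $g_t^\top\Delta_t$\\
$\Ev_t$ & the event that $\|\Delta_s\|^2_{H_s}\le4\lambda$ for all $s\le t$; it is determined before round $t$\\
$\EE_t$ & expectation given everything up to and including the offer in round $t$\\
$P_i$, \ $\widehat P_i$, \ $\overline P_i$ & distributions on $S_t\cup\{0\}$ proportional to $e^{z_i^\top\theta^*}$, \ $e^{z_i^\top\widehat\theta_t}$, \ $e^{\overline u_i}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

We begin with the potential bound. In a probing round, $\omega_t(g_t)=|s_t|\in\{1/2,2\}$ and $\|g_t\|_2\le2/\epsilon$. In a selling round, $\|z_i\|_2\le\sqrt2$, so $\|g_t\|_2^2\le8$. In both cases,
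\begin{equation}\label{eq:size}
\omega_t(g_t)^2\le32\qquad\text{and}\qquad\|g_t\|_2^2\le4T .
\end{equation}
Hence $\|g_t\|^2_{H_t^{-1}}\le8/\lambda\le1$ and $H_{T+1}\preceq(\lambda+4T^2)I_{2d}$. Since $\det H_{t+1}=(1+\|g_t\|^2_{H_t^{-1}})\det H_t$ and $a\le2\log(1+a)$ on $[0,1]$,
\begin{equation}\label{eq:pot}
\sum_{t=1}^T\|g_t\|^2_{H_t^{-1}}\le2\log\frac{\det H_{T+1}}{\det H_1}\le4d\log\Big(1+\frac{4T^2}{\lambda}\Big)\le8d\log T .
\end{equation}

On $\Ev_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:width}
|z^\top\Delta_t|\le\omega_t(z)\qquad\text{for all }z\in\RR^{2d}.
\end{equation}
In a selling round this yields $|v_i-\widehat v_i|\le\epsilon$ for every arm. As $v_i\in[0,1]$, it follows that
\begin{equation}\label{eq:price}
v_i-2\epsilon\le p_i\le v_i .
\end{equation}
So on $\Ev_t$, no arm is censored in a selling round, and $i_t$ has distribution $P$.

\begin{lemma}\label{lem:moment}
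On $\Ev_t$, we have $X_t^2\le32$ and $\EE_te^{-X_t}\le1$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:size} and \eqref{eq:width}. In a selling round, the factor $e^{-X_t}$ exchanges the real and the simulated buyer:
\[
\EE_te^{-X_t}=\sum_{i,j}P_i\widehat P_j\,e^{-(z_i-z_j)^\top(\theta^*-\widehat\theta_t)}=\sum_{i,j}\widehat P_iP_j=1 .
\]
In a round that probes arm $i$, we have $X_t=s_tr$ with $r=(v_i-\widehat v_i)/\omega_t(x^o_{i,t})\in[-1,1]$. If $r<0$, the arm is censored, so $s_t=-1/2$ and $X_t>0$. If $r\ge0$, the price is at most $v_i$, and the utility is nonnegative because $\alpha_i\le1$. The arm is then bought with probability at least $1/2$, so
\[
\EE_te^{-X_t}\le\tfrac12\big(e^{-2r}+e^{r/2}\big)\le1 .
\]
The last inequality holds at $r=0$ and at $r=1$, and hence on $[0,1]$ by convexity.
\end{proof}

\begin{lemma}\label{lem:conf}
$\PP(\Ev_T)\ge1-1/T$.
\end{lemma}

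\begin{proof}
Expanding $\Delta_{t+1}=\Delta_t-8H_{t+1}^{-1}g_t$ in the norm of $H_{t+1}=H_t+g_tg_t^\top$ gives
\begin{equation}\label{eq:rec}
\|\Delta_{t+1}\|^2_{H_{t+1}}=\|\Delta_t\|^2_{H_t}+X_t^2-16X_t+64\|g_t\|^2_{H_{t+1}^{-1}} .
\end{equation}
If $x^2\le32$, then $e^{x^2/32}\le1+x^2/16\le\cosh(x/2)$, and therefore $e^{(x^2-16x)/32}\le(1+e^{-x})/2$. By Lemma~\ref{lem:moment} and successive conditioning,
\[
Y=\frac1{32}\sum_{t=1}^T\one(\Ev_t)\,(X_t^2-16X_t)\qquad\text{satisfies}\qquad\EE e^Y\le1 .
\]
The event $\Ev_1$ always holds, since $\|\Delta_1\|^2_{H_1}\le2\lambda$. Suppose $\Ev_T$ fails, and let $t<T$ be the last index for which $\Ev_t$ holds. Sum \eqref{eq:rec} over rounds $1,\dots,t$, and use $H_{s+1}\succeq H_s$ and \eqref{eq:pot}:
\[
4\lambda<\|\Delta_{t+1}\|^2_{H_{t+1}}\le2\lambda+32Y+512\,d\log T .
\]
As $2\lambda=600\,d\log T$, this forces $Y>\log T$. By Markov's inequality, that has probability at most $1/T$.
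\end{proof}

The last lemma uses the bonuses only through the following condition:
\begin{equation}\label{eq:bonus}
b_0=0,\qquad\omega_t(z_i)\le b_i\le3,\qquad|b_i-b_j|\le\gamma\,\omega_t(z_i-z_j)\qquad\text{for all }i,j\in[N]\cup\{0\}.
\end{equation}
The UCB bonuses satisfy it with $\gamma=1$, because $\omega_t$ is a norm and $\omega_t(z_i)\le2\sqrt2$.

\begin{lemma}\label{lem:round}
Suppose that $\Ev_t$ holds and, if $t$ is a selling round, that \eqref{eq:bonus} holds. Then
\[
R_t^*-R_t(S_t,p_t)\le2\epsilon+e^3(1+\gamma)\,\EE_t\,\omega_t(g_t).
\]
\end{lemma}

\begin{proof}
In a probing round, the left side is at most $1\le2\omega_t(g_t)$. In a selling round, let $\rho\ge0$ be the maximum value in Line~\ref{line:assort}. We compare both revenues with $\rho$.

\emph{The optimal revenue.} Every set $S$ with $|S|\le K$ satisfies $\sum_{i\in S}(p_i-\rho)e^{\overline u_i}\le\rho$, by the definition of $\rho$. Also $\overline u_i\ge v_i-\alpha_ip_i$, by \eqref{eq:width} and \eqref{eq:bonus}. Applying the first inequality to $\{i\in S:p_i>\rho\}$, we get
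\[
\sum_{i\in S}f_i(p_i)\le\rho,\qquad\text{where }f_i(q)=(q-\rho)^+e^{v_i-\alpha_iq}.
\]
Each $f_i$ is nondecreasing on $(-\infty,1]$, since $\alpha_i(q-\rho)\le1$ there. Let $(S,q)$ be an optimal offer with its censored arms removed. For $i\in S$ we have $q_i\le v_i$, so $q_i-2\epsilon\le p_i\le1$ by \eqref{eq:price}. Using $\alpha_i\ge0$,
\[
\sum_{i\in S}(q_i-2\epsilon-\rho)e^{v_i-\alpha_iq_i}\le\sum_{i\in S}f_i(q_i-2\epsilon)\le\sum_{i\in S}f_i(p_i)\le\rho+2\epsilon .
\]
This rearranges to $R_t^*\le\rho+2\epsilon$.

\emph{The collected revenue.} Since the prices lie in $[0,1]$,
\[
\rho-R_t(S_t,p_t)=\sum_{i\in S_t}p_i(\overline P_i-P_i)\le\sum_i(\overline P_i-P_i)^+=\sum_i(P_i-\overline P_i)^+,
\]
where unmarked sums run over $S_t\cup\{0\}$. Put $a_i=\overline u_i-z_i^\top\theta^*=b_i-z_i^\top\Delta_t$. By \eqref{eq:width} and \eqref{eq:bonus}, we have $|a_i-a_j|\le(1+\gamma)\omega_t(z_i-z_j)$. Since all bonuses lie in $[0,3]$, we also have $\overline P_j\le e^3\widehat P_j$. With $1-e^x\le|x|$, these give
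\begin{align*}
P_i-\overline P_i=\sum_j\big(P_i\overline P_j-\overline P_iP_j\big)&=\sum_jP_i\overline P_j\big(1-e^{a_i-a_j}\big)\\
&\le e^3(1+\gamma)\sum_jP_i\widehat P_j\,\omega_t(z_i-z_j).
\end{align*}
The last expression is nonnegative, and its sum over $i$ is $e^3(1+\gamma)\EE_t\omega_t(g_t)$.
\end{proof}

To finish, note that \eqref{eq:pot} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\omega_t(g_t)\le\sqrt{T\cdot4\lambda\cdot8d\log T}\le98\,d\sqrt T\log T .
\end{equation}
A round in which $\Ev_t$ fails has regret at most $1$, and $\Ev_T\subseteq\Ev_t$. Lemmas~\ref{lem:conf} and~\ref{lem:round} with $\gamma=1$ therefore yield
\[
R^\pi(T)\le1+2\epsilon T+2e^3\cdot98\,d\sqrt T\log T\le4100\,d\sqrt T\log T .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:ts}}\label{app:ts}

Lemmas~\ref{lem:moment} and~\ref{lem:conf} and the bound \eqref{eq:sum} hold for any choice of bonuses. It remains to check \eqref{eq:bonus} in a selling round, conditionally on the past and the current features. Clearly $b_0=0$ and $b_i\le3$.

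Write $\widetilde\theta^{(m)}-\widehat\theta_t=2\sqrt\lambda H_t^{-1/2}\xi_m$, with $\xi_m$ standard Gaussian in $\RR^{2d}$. The variable $z_i^\top(\widetilde\theta^{(m)}-\widehat\theta_t)$ is a centered Gaussian with standard deviation $\omega_t(z_i)<3$. It is at least $\omega_t(z_i)$ with probability greater than $1/7$. So $b_i\ge\omega_t(z_i)$ for all $i$, except with probability at most $Ne^{-M/7}\le1/T$.

By the Gaussian tail bound, all $2dM$ coordinates of $\xi_1,\dots,\xi_M$ have absolute value at most $\sqrt{2\log(4dMT)}$, except with probability at most $1/T$. In that case $\|\xi_m\|_2\le\gamma:=2\sqrt{d\log(4dMT)}$ for all $m$. Each map $z\mapsto z^\top(\widetilde\theta^{(m)}-\widehat\theta_t)$ is then $\gamma$-Lipschitz with respect to $\omega_t$. Taking a maximum and truncating at $3$ preserve this property.

Thus \eqref{eq:bonus} fails in a given round with probability at most $2/T$. Summing as before,
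\[
R^\pi(T)\le3+2\sqrt T+98\,e^3(1+\gamma)\,d\sqrt T\log T .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation in this subsection is independent of the two proofs above. We take $T$ large in terms of $C$ and $C_1$. Let $\PP_\delta$ be the law of a run on the instance $\theta_v=\theta_\alpha=1-\delta$, which we call instance $\delta$.

By \eqref{eq:old}, both arms have the same price $p_t$. The Hessian of round $s$ is $q_s(1,-p_s)^\top(1,-p_s)$, where $q_s=Q_s(1-Q_s)\in[0,1/4]$ and $Q_s$ is the estimated probability of a sale. Thus, with a constant regularizer $\lambda_0\ge1$,
\[
V_t=\lambda_0I_2+\sum_{s<t}q_s(1,-p_s)^\top(1,-p_s),\qquad h_t:=V_{v,t}=\lambda_0+\sum_{s<t}q_s .
\]
In epoch $\tau$, the price is
\[
p_t=(1-c_t)^+,\qquad c_t=\big(1-\widehat\theta_{v,(\tau)}\big)+\frac{\sqrt C\beta_\tau}{\sqrt{h_t}},
\]
where $1-\widehat\theta_{v,(\tau)}\ge0$ and $\sqrt C\beta_\tau\ge2$. In particular, prices lie in $[0,1]$ and do not decrease within an epoch. There are $O(\log T)$ epochs, because $1\le\det V_t\le(\lambda_0+T)^2$. The Schur complement formula gives
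\begin{equation}\label{eq:schur}
D_t:=\frac{\det V_t}{h_t}=\min_{y\in\RR}\Big\{\lambda_0(1+y^2)+\sum_{s<t}q_s(y-p_s)^2\Big\},
\end{equation}
so $D_t$ is nondecreasing and at least $1$.

Set
\[
\delta_0=T^{-4/9},\qquad B=\delta_0T/2=T^{5/9}/2,\qquad\ell=T^{-1/9}.
\]
Call a round $t$ of epoch $\tau$ \emph{late} if $\det V_t>Ce^{-\ell}\det V_{t_\tau}$. For $\delta\in[\delta_0,2\delta_0]$, let $\sigma=\sigma(\delta)$ be the first round with $p_t>1-\delta$, if there is one. Then $2/\sqrt{h_\sigma}\le c_\sigma<2\delta_0$, so
\begin{equation}\label{eq:h}
h_\sigma\ge\delta_0^{-2}.
\end{equation}
Let $F_\delta$ be the event that $\sigma$ exists, is not late, and satisfies $\sum_{t\le\sigma}(1-p_t)\le B$.

\begin{lemma}\label{lem:stuck}
On $F_\delta$, the price exceeds $1-\delta$ in at least $B$ rounds, whatever feedback is received from round $\sigma$ on.
\end{lemma}

\begin{proof}
Before $\sigma$ we have $1-p_t\ge\delta_0$. Hence $\sigma\le T/2+1$ and $\sigma+B\le T$. It suffices to show by induction that every round $t\in[\sigma,\sigma+B]$ lies in the epoch $\tau$ of $\sigma$.

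Suppose this holds for rounds $\sigma,\dots,t-1$. Their prices lie in $[1-2\delta_0,1]\subseteq[1-T^{-1/3},1]$. The minimizer in \eqref{eq:schur} at time $\sigma$ is $y=\sum_{s<\sigma}q_sp_s/h_\sigma$. By \eqref{eq:h}, it satisfies
\[
0\le1-y\le(\lambda_0+B)/h_\sigma\le T^{-1/3}.
\]
Substituting this $y$ into \eqref{eq:schur} at time $t$ gives $D_t\le D_\sigma+BT^{-2/3}/4\le(1+\ell/8)D_\sigma$. By \eqref{eq:h}, also $h_t\le h_\sigma+B/4\le(1+\ell/8)h_\sigma$. Since $\sigma$ is not late, $\det V_t\le e^\ell\det V_\sigma\le C\det V_{t_\tau}$. So no new epoch begins in round $t$.
\end{proof}

\begin{lemma}\label{lem:cross}
If the regret on instance $0$ is at most $B/9$, then $\PP_0(F_\delta)\ge3/4-o(1)$ for some $\delta\in[\delta_0,2\delta_0]$.
\end{lemma}

\begin{proof}
On instance $0$, a common price $p\in[0,1]$ earns at most $f(p)=pQ(p)$, where $Q(p)=2e^{1-p}/(1+2e^{1-p})\ge2/3$. The revenue $f(1)$ is attainable, and $f'=Q-pQ(1-Q)\ge Q^2\ge4/9$. Round $t$ therefore has regret at least $\frac49(1-p_t)$. By Markov's inequality, $\sum_{t\le T}(1-p_t)\le B$ with probability at least $3/4$.

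Fix a run with this property. Since $B<\delta_0T$, the round $\sigma(\delta)$ exists for every $\delta\in[\delta_0,2\delta_0]$. Suppose that $\delta'\le\delta$ lie in this interval, and that $\sigma=\sigma(\delta)\le\sigma'=\sigma(\delta')$ are late rounds of the same epoch. The first round of an epoch is not late, because $Ce^{-\ell}\ge1$. So $\sigma-1$ belongs to the same epoch, and
\[
\frac{\delta}{\delta'}\le\frac{c_{\sigma-1}}{c_{\sigma'}}\le\Big(\frac{h_\sigma}{h_{\sigma-1}}\cdot\frac{h_{\sigma'}}{h_\sigma}\Big)^{1/2}\le e^\ell .
\]
For the last step, $h_\sigma/h_{\sigma-1}\le(1-\delta_0^2/4)^{-1}\le e^\ell$ by \eqref{eq:h}. Also $h_{\sigma'}/h_\sigma\le\det V_{\sigma'}/\det V_\sigma\le e^\ell$, because $D_t$ is nondecreasing and $\sigma$ is late.

Each epoch thus accounts for a set of values of $\log\delta$ of diameter at most $\ell$. If $\log\delta$ is uniform on $[\log\delta_0,\log2\delta_0]$, then $\sigma(\delta)$ is late with probability $O(\ell\log T)=o(1)$, uniformly over such runs. Averaging over runs and over $\delta$ proves the lemma.
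\end{proof}

\begin{lemma}\label{lem:change}
Uniformly in $\delta\in[\delta_0,2\delta_0]$, we have $\PP_\delta(F_\delta)\ge\PP_0(F_\delta)-o(1)$.
\end{lemma}

\begin{proof}
Stop the run just before the feedback of the first round $t$ in which $p_t>1-\delta$ or $\sum_{s\le t}(1-p_s)>B$. If there is no such round, let the run finish. The stopped run determines whether $F_\delta$ occurs.

In each completed round, neither instance censors, and the two utilities differ by $\delta(1-p_t)$. Given a sale, the purchased arm is uniform on the assortment in both instances. Two Bernoulli laws whose log-odds differ by $a$ have Kullback--Leibler divergence at most $a^2/8$, since $u\mapsto\log(1+e^u)$ has second derivative at most $1/4$. By the chain rule and $(1-p_t)^2\le1-p_t$, the divergence between the two stopped runs is at most $\delta^2B/8\le T^{-1/3}/4$. Pinsker's inequality completes the proof.
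\end{proof}

If the regret on instance $0$ exceeds $B/9=T^{5/9}/18$, the theorem holds with $\delta=0$. Otherwise, Lemmas~\ref{lem:cross} and~\ref{lem:change} give $\delta\in[\delta_0,2\delta_0]$ with $\PP_\delta(F_\delta)\ge1/2$. On this event, Lemma~\ref{lem:stuck} gives at least $B$ rounds with zero revenue on instance $\delta$. In each of them, offering both arms at price $1-\delta$ would earn at least $\frac23(1-\delta)\ge\frac12$. The regret on instance $\delta$ is therefore at least $B/4\ge T^{5/9}/18$. \qed

\begin{remark}
The first paragraph of the proof of Lemma~\ref{lem:cross} and the comparison of stopped runs in Lemma~\ref{lem:change} do not use the formula \eqref{eq:old}. They apply to any policy that assigns the two arms a common price in $[0,1]$. If such a policy has regret at most $T^{5/9}/18$ on instance $0$, then on instance $\delta_0$ its price exceeds the valuation at some time with probability at least $3/4-o(1)$. Hence widening the interval in \eqref{eq:old} until it is a valid LCB cannot restore \eqref{eq:target}. This is why Algorithm~\ref{alg:ucb} probes.
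\end{remark}

\end{document}
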